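# A Short Regret Analysis of Q-Learning in the One-Sided-Feedback/Full-Feedback Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Simchi-Levi introduced *Elimination-Based Half-Q-Learning (HQL)* and *Full-Q-Learning (FQL)*, with regret bounds $\mathcal O(H^3\sqrt{T\iota})$ and $\mathcal O(H^2\sqrt{T\iota})$. Here $H$ is the episode length, $T$ the number of steps, and $\iota$ a logarithmic factor. We give a short proof of both bounds. For *HQL* it consists of one martingale inequality and one induction. For *FQL* we work with the expected Q-values, which are optimistic by Jensen's inequality. The result for *HQL* requires a convention on eliminated actions, which supplies a property that the original proof assumes.

## 1 Introduction

In inventory control and related problems, one observation reveals the outcome of many actions. Gong and Simchi-Levi [GS20] use this to design Q-learning algorithms whose regret depends only logarithmically on the numbers of states and actions. This paper reproves their main theorem.

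**Motivation** The analysis of *HQL* in [GS20] expands each Q-value as a weighted sum over past episodes and passes through eight lemmas. Two suffice. Once the running average of the noise is subtracted, the error obeys a one-step recursion. The induction that solves this recursion also shows that the optimal action is never eliminated.

For *FQL* a new argument is needed, because two steps of [GS20, Appendix E] fail. First, their Lemma 13 asserts that the estimates dominate $Q^*$ with high probability. But *FQL* has no bonus: with $H=1$ and a fair $0/1$ reward, the first updated estimate is too small half the time. Second, their regrouping over episodes identifies simulated next states with states actually visited. Our proof uses neither step.

### 1.1 Prior Work

The closest work is [GS20], whose numbering we use. The supplement to its journal version [GS24] starts from the same weighted sums. These sums and the step size come from [JABJ18]. We know of no simpler published proof.

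Several of our ingredients are borrowed. Subtracting averaged noise is classical in stochastic approximation [Tsi94], and we use it as Wainwright [Wai19] does. Action elimination goes back to [EMM06] and was applied to one-sided bandits in [ZC19]. Identity (1) is the usual performance-difference argument [KL02]. The upward bias of Q-learning is well known [TS93, vH10]. Our potential function adapts the total-variance argument of [AMK13].

The only results quoted without proof are the Azuma–Hoeffding inequality and, for *FQL*, the general Efron–Stein moment inequality of [BBLM05].

*Table 1: Comparison of the proofs*

| Algorithm | [GS20] | This paper |
|---|---|---|
| *HQL* | eight lemmas, weighted sums | two lemmas, one-step recursion |
| *FQL* | optimism with high probability | optimism in expectation |

## 2 Preliminaries

The MDP has $S$ states, $A\ge2$ actions and $K$ episodes of $H$ stages, and $T=HK$. The samples $D_h^k$ are independent, with laws depending only on $h$. Action $y$ in state $x$ earns $r_h(x,y,D_h^k)\in[0,1]$ and leads to $x'_{h+1}(x,y,D_h^k)$. Each state has a nonempty set of feasible actions, over which $\max_y$ ranges. An adversary who sees the earlier episodes chooses $x_1^k$. We write $\mathbb E_k$ for expectation given those episodes and $x_1^k$.

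Put $\mathcal B_hv(x,y)=\mathbb E[r_h(x,y,D_h)+v(x'_{h+1}(x,y,D_h))]$. Then $Q_h^*=\mathcal B_hV_{h+1}^*$ and $V_h^*(x)=\max_yQ_h^*(x,y)$. All values and estimates at stage $H+1$ are zero. If $\pi_k$ is the policy of episode $k$, the regret is $\sum_k(V_1^*-V_1^{\pi_k})(x_1^k)$. For any fixed functions $v_1,\dots,v_H$ and $v_{H+1}=0$, telescoping along the episode gives

$$
(v_1-V_1^{\pi_k})(x_1^k)=\mathbb E_k\sum_{h=1}^H\big[v_h(x_h^k)-\mathcal B_hv_{h+1}(x_h^k,y_h^k)\big].\tag{1}
$$

### 2.1 One-Sided-Feedback

We treat the lower side, the other being symmetric. The assumptions are those of [GS20]. The action set $\mathcal A$ lies in $\mathbb R$. Rewards and transitions do not depend on the state, so we write $Q_h(y)$. The feasible set is $\mathcal A\cap[a_h(x),\infty)$, with least element $a_h(x)$. The maps $x\mapsto a_h(x)$ and $y\mapsto x'_{h+1}(y,D)$ are nondecreasing. Playing $y$ reveals the outcome of every $y'\le y$.

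Finally, $Q_h^*$ is concave. Fix a maximizer $y_h^*$. We use concavity only through its consequence that

$$
\max\{y_h^*,a_h(x)\}\text{ is an optimal action in state }x.\tag{2}
$$

### 2.2 Full-Feedback

Each stage reveals the outcome of every state-action pair. Nothing from Section 2.1 is assumed.

## 3 Algorithms

Both algorithms start from $Q_h^1\equiv H$ and move toward a target $Z_h^k$:

$$
Q_h^{k+1}=(1-\alpha_k)Q_h^k+\alpha_kZ_h^k,\qquad \alpha_k=\frac{H+1}{H+k}.\tag{3}
$$

**Algorithm 1 (*HQL*).** Start with running sets $A_h^1=\mathcal A$. Write $m_h^k=\max A_h^k$ and $I_h^k=\mathcal A\cap[\min A_h^k,m_h^k]$. In episode $k$, play $y_h^k=\max\{m_h^k,a_h(x_h^k)\}$. Then, for $h=H,\dots,1$:

1. For each $y\in I_h^k$, simulate the episode from action $y$ at stage $h$, using the same samples. Stop at the first stage $\tau>h$ whose state $x'_\tau$ has $a_\tau(x'_\tau)\le m_\tau^k$, or at $\tau=H+1$. In between, play the least feasible action. Let $\tilde r$ be the reward collected, and apply (3) with $Z_h^k(y)=\tilde r+V_\tau^{k+1}(x'_\tau)$.
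2. For $a_h(x)\le m_h^k$, set $V_h^{k+1}(x)=\max\{Q_h^{k+1}(y):y\in I_h^k,\ y\ge a_h(x)\}$.
3. Set $A_h^{k+1}=\{y\in A_h^k:Q_h^{k+1}(y)\ge\max_{A_h^k}Q_h^{k+1}-w_k\}$, where $w_k=8\sqrt{H^5\iota/(k-1)}$ and $w_1=\infty$.

A simulation starts with an action no larger than the one played. By monotonicity this remains true at later stages, so it uses only observed outcomes.

**A Convention for Algorithm 1** The target follows Equation (4) of [GS20], which their pseudo-code misprints. We depart from the pseudo-code in one further respect. It refreshes only $A_h^k$ and lets the frozen entries of eliminated actions enter $V_h$, whereas we use $I_h^k$ for both purposes.

The proof of [GS20, Lemma 7] assumes that the error of $V_h$ is at most the largest error of a refreshed entry. This can fail if frozen entries enter the maximum, or if the best feasible action lies in a gap of the running set, as when $A_h^k=\{1,3\}$, $y_h^*=1$ and $a_h(x)=2$. Using $I_h^k$ makes the step valid. It needs no extra feedback and keeps the action rule, step sizes, elimination test and confidence width. We make no claim for the variant that consults frozen entries.

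**Algorithm 2 (*FQL*).** In episode $k$, play greedily with respect to $Q_h^k$. With $V_h^k(x)=\max_yQ_h^k(x,y)$, apply (3) to every pair $z=(x,y)$, using
$$Z_h^k(z)=r_h(z,D_h^k)+V_{h+1}^k\big(x'_{h+1}(z,D_h^k)\big).$$

## 4 Main Results

As in [GS20], $\iota=9\log(AT)$ for *HQL*. For *FQL* the logarithm also includes $S$, as in their Appendix E, and we take $\iota=9\log(SAT)$. All implied constants are absolute.

**Theorem 1.** *The expected regret of HQL under one-sided feedback is $\mathcal O(H^3\sqrt{T\iota})$. The expected regret of FQL under full feedback is $\mathcal O(H^2\sqrt{T\iota})$.*

## 5 Overview of Proof

The lemmas are proved in the appendices. We measure errors in units of
$$b_k=H\sqrt{\alpha_k\iota}\le\sqrt{2H^3\iota/k},\qquad\text{so that}\quad 4Hb_k\le w_k.$$

The *running average* of a sequence $\xi^k$ is given by $W^{k+1}=(1-\alpha_k)W^k+\alpha_k\xi^k$. Since $\alpha_1=1$, the choice of $W^1$ does not affect later terms.

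**Lemma 2.** *Let $\xi^k$ be determined by the first $k$ episodes. Suppose that, under $\mathbb E_k$, it has mean zero and lies in an interval of length $L$. Then $\mathbb P(|W^k|>L\sqrt{\alpha_kt})\le2e^{-t}$ for $k\ge2$ and $t>0$.*

If $y\in I_h^k$ and $y_j^*\in A_j^k$ for all $j$, define the noise of the simulation from $y$ by
$$\xi_h^k(y)=\tilde r+V_\tau^*(x'_\tau)-Q_h^*(y).$$
Otherwise put $\xi_h^k(y)=0$. Which case holds is decided before episode $k$.

In the first case, every simulated action after the initial one is $a_j(x'_j)>m_j^k\ge y_j^*$, hence optimal by (2). By the Bellman equation and optional stopping, $\tilde r+V_\tau^*(x'_\tau)\in[0,H]$ has conditional mean $Q_h^*(y)$. So Lemma 2 applies with $L=H$.

Let $W_h^k$ be the running average of $\xi_h^k$, started at $W_h^1=Q_h^1-Q_h^*$. Then $|W_h^1|\le H\le b_1$, and by a union bound the event
$$\mathcal E=\{|W_h^k(y)|\le b_k\text{ for all }y,\ h\text{ and }k\le K\}$$
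fails with probability at most $2(AT)^{-8}$.

**Lemma 3.** *Put $I_h^0=\mathcal A$. On $\mathcal E$, for all $h\le H$ and $k\le K$, we have $y_h^*\in A_h^k$ and*
$$|Q_h^k-Q_h^*-W_h^k|\le2(H-h)b_k\quad\text{on }I_h^{k-1}.$$
*In particular, $|Q_h^k-Q_h^*|\le2Hb_k$ there.*

**Proof of Theorem 1 for *HQL*.** Take $v=V^*$ in (1). Each summand is $V_h^*(x_h^k)-Q_h^*(y_h^k)\le H$. Suppose that $\mathcal E$ holds and $k\ge3$. If $y_h^k>m_h^k$, the summand vanishes by (2). Otherwise $y_h^k=m_h^k$, which passed the test in episode $k-1$. By Lemma 3 the summand is then at most
$$Q_h^*(y_h^*)-Q_h^*(m_h^k)\le w_{k-1}+4Hb_k\le2w_{k-1}.$$
The expected regret is therefore at most
$$2H^2+2H\sum_{k=3}^Kw_{k-1}+\frac{2HT}{(AT)^8}=\mathcal O(\sqrt{H^7K\iota})=\mathcal O(H^3\sqrt{T\iota}).\qquad\square$$

### 5.1 Proofs for *FQL*

The induction of Lemma 3 also applies to *FQL*, with all pairs refreshed, $\tau=h+1$, and $V^k$ in place of $V^{k+1}$. A greedy action then loses at most $4Hb_k$, so the regret is $\mathcal O(H^3\sqrt{T\iota})$. This settles $H\le2$, and we now assume $H\ge3$.

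To save a factor of $H$, we compare the estimates with their own means,
$$q_h^k=\mathbb EQ_h^k,\qquad v_h^k=\mathbb EV_h^k.$$
The estimates depend only on the samples, and we define them for all $k\ge1$. Write $|\cdot|_\infty$ for the maximum absolute value over state-action pairs, and put $\beta_k=b_k+b_k^2$.

**Lemma 4.** $\mathbb E|Q_h^k-q_h^k|_\infty=\mathcal O(\beta_k)$.

**Lemma 5.** $|q_h^k-q_h^{k+1}|_\infty=\mathcal O(\alpha_k\beta_k)$.

**Proof of Theorem 1 for *FQL*.** Since $D_h^k$ is independent of $V_{h+1}^k$, taking expectations in (3) gives
$$q_h^{k+1}=(1-\alpha_k)q_h^k+\alpha_k\mathcal B_hv_{h+1}^k.\tag{4}$$
By Jensen's inequality, $v_h^k(x)\ge\max_yq_h^k(x,y)$. Induction on $k$ thus gives $q_h^k\ge Q_h^*$ and $v_h^k\ge V_h^*$. Hence (1) with $v=v^k$ bounds the regret of episode $k$. By (4), its summand at $(x,y)=(x_h^k,y_h^k)$ is
$$\big[v_h^k(x)-q_h^k(x,y)\big]+\frac{(q_h^k-q_h^{k+1})(x,y)}{\alpha_k}.$$

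Let $f=|Q_h^k-q_h^k|_\infty$. We have $v_h^k(x)\le\max_{y'}q_h^k(x,y')+\mathbb Ef$, and the greedy action $y$ attains this maximum up to $2f$. By Lemmas 4 and 5, the summand has expectation at most $\mathcal O(\beta_k)$.

The expected regret of the episode is thus $\mathcal O(H\beta_k)$. It is also at most $H$, so it is $\mathcal O(Hb_k)$ whether or not $b_k\le1$. Summing over $k$ gives $\mathcal O(\sqrt{H^5K\iota})=\mathcal O(H^2\sqrt{T\iota})$. $\square$

## 6 Conclusion

Both bounds follow from identity (1) and one-step recursions. For *HQL* the comparison function is $V^*$. For *FQL* it is the mean of the estimate, which absorbs the accumulated bias and saves a factor of $H$.

# Appendices

## A Missing Proofs for *HQL*

**Proof of Lemma 2.** The variable $W^k$ is a linear combination of $\xi^1,\dots,\xi^{k-1}$ with deterministic coefficients. Their sum of squares satisfies $s_2=1$ and $s_{k+1}=(1-\alpha_k)^2s_k+\alpha_k^2$. Since $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$, induction gives $s_k\le\alpha_{k-1}\le2\alpha_k$. Now apply the Azuma–Hoeffding inequality, $\mathbb P(|W^k|>w)\le2\exp(-2w^2/(L^2s_k))$. $\square$

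**Proof of Lemma 3.** Put $E_h^k=Q_h^k-Q_h^*-W_h^k$. The claim holds for $k=1$, where $E_h^1=0$. Assume it for $k$ at all stages, and for $k+1$ at the stages after $h$. For $y\in I_h^k\subseteq I_h^{k-1}$, the noise cancels from (3), leaving
$$E_h^{k+1}(y)=(1-\alpha_k)E_h^k(y)+\alpha_k(V_\tau^{k+1}-V_\tau^*)(x'_\tau).$$
For $h=H$ both terms vanish.

For $h<H$, put $n=2(H-h)$. If $\tau\le H$, the optimal action (2) at $x'_\tau$ lies between $y_\tau^*$ and $m_\tau^k$, hence in $I_\tau^k$. So $V_\tau^{k+1}(x'_\tau)$ and $V_\tau^*(x'_\tau)$ are the maxima of $Q_\tau^{k+1}$ and $Q_\tau^*$ over the same subset of $I_\tau^k$. They differ by at most $(2(H-\tau)+1)b_{k+1}\le(n-1)b_k$. If $\tau=H+1$, they are equal. In both cases,
$$|E_h^{k+1}(y)|\le(n-\alpha_k)b_k\le n\Big(1-\frac1{2(H+k)}\Big)b_k\le nb_{k+1},$$
because $b_{k+1}/b_k=(1+\frac1{H+k})^{-1/2}$.

It follows that $|Q_h^{k+1}-Q_h^*|\le2Hb_{k+1}$ on $A_h^k$. So the estimate of $y_h^*$ trails the best one by at most $4Hb_{k+1}\le w_k$, and $y_h^*\in A_h^{k+1}$. $\square$

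## B Missing Proofs for *FQL*

One deterministic lemma solves all the recursions in this appendix.

**Lemma 6.** *Let $H\ge3$, and let $\phi_k>0$ with $\phi_k/\alpha_k^2$ nondecreasing. Let $u_h^k\ge0$, with $u_h^k\le H\phi_k$ when $k=1$ or $h=H+1$. Suppose that, for all $h\le H$ and $k\ge1$, either $u_h^{k+1}\le H\phi_{k+1}$ or*
$$(H+k-1)u_h^{k+1}\le(k-1)u_h^k+(H+1)(u_{h+1}^k+\phi_k).\tag{5}$$
*Then $u_h^k=\mathcal O(H\phi_k)$.*

Note that $u_h^{k+1}\le(1-\alpha_k)u_h^k+\alpha_k(u_{h+1}^k+\phi_k)$ implies (5).

**Proof.** Set $c_{H+1}=H$ and $c_h=\frac{H+1}{H-2}(c_{h+1}+1)$. Then $H\le c_h\le2H(1+\frac3{H-2})^H=\mathcal O(H)$. We show $u_h^k\le c_h\phi_k$ by induction on $k$. The right side of (5) is at most $(H+k-3)c_h\phi_k$. This suffices, since
$$\frac{\phi_{k+1}}{\phi_k}\ge\Big(1-\frac1{H+k+1}\Big)^2\ge\frac{H+k-3}{H+k-1}.\qquad\square$$

We now state the moment inequality. Let $X$ be a function of finitely many independent variables. Let $X^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Put $\Gamma(X)=\sum_i\mathbb E'(X-X^{(i)})_+^2$, where $\mathbb E'$ averages over the copies. If $|X-X^{(i)}|\le M$ for all $i$, then [BBLM05, Theorems 2 and 4] give, for every real $p\ge2$,
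$$\|X-\mathbb EX\|_p=\mathcal O\Big(\sqrt{p\,\|\Gamma(X)\|_{p/2}}+pM\Big).\tag{6}$$

We take $p=\iota$. Passing from one entry to the maximum over all entries then costs at most a factor $(SA)^{1/\iota}\le e$ in $L^\iota$ norm. Also, by induction, $Q_h^k$ and $Z_h^k$ lie in $[0,2H-h]$. Below, $C$ denotes a sufficiently large absolute constant.

**Proof of Lemma 4.** We bound the two quantities in (6) for $X=Q_h^k(z)$.

Let $M_h^k$ be the largest change in an entry of $Q_h^k$ that replacing one sample can cause. Replacing $D_h^k$ changes $Q_h^{k+1}$ by at most $2H\alpha_k\le4H\alpha_{k+1}$. Replacing a sample from an earlier episode changes it by at most $(1-\alpha_k)M_h^k+\alpha_kM_{h+1}^k$. Other samples have no effect. Lemma 6 with $\phi_k=4\alpha_k$ gives $M_h^k=\mathcal O(H\alpha_k)$.

Next let $\Gamma_h^k(z)=\Gamma(Q_h^k(z))$, and abbreviate
$$\alpha=\alpha_k,\qquad\Delta=(Z_h^k-Q_h^k)(z),\qquad\xi=\mathbb E_k\Delta^2-\Delta^2.$$
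Let $z'$ consist of the state $x'_{h+1}(z,D_h^k)$ and its greedy action, so that $Z_h^k(z)=r_h(z,D_h^k)+Q_{h+1}^k(z')$.

When a sample from an earlier episode is replaced, this state is unchanged and this action remains available. So $Z_h^k(z)$ falls by no more than $Q_{h+1}^k(z')$ does. For these samples we use that $t\mapsto t_+^2$ is nondecreasing and convex. The sample $D_h^k$ contributes at most $\alpha^2(2\Delta^2+2\mathbb E_k\Delta^2)$. Therefore
$$\Gamma_h^{k+1}(z)\le(1-\alpha)\Gamma_h^k(z)+\alpha\Gamma_{h+1}^k(z')+\alpha^2(4\Delta^2+2\xi).\tag{7}$$

A potential cancels the last term. Let $W_h^k(z)$ now be the running average of $\xi$, with $W_h^1=W_{H+1}^k=0$. Since $|\xi|\le4H^2$,
$$G_h^k:=4(Q_h^k)^2+8H^2-2W_h^k\ge0.$$
We have $(Q_h^{k+1})^2=(1-\alpha)(Q_h^k)^2+\alpha(Z_h^k)^2-\alpha(1-\alpha)\Delta^2$ at $z$, and $Z_h^k(z)^2\le Q_{h+1}^k(z')^2+4H$. Hence
$$G_h^{k+1}(z)\le(1-\alpha)G_h^k(z)+\alpha G_{h+1}^k(z')-\alpha(4\Delta^2+2\xi)+\alpha\rho,\tag{8}$$
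where $\rho=16H+16\alpha H^2+2|W_{h+1}^k|_\infty$. Integrating the tail in Lemma 2, with $L=4H^2$, gives $\|\rho\|_\iota=\mathcal O(H(1+b_k))$.

Put $\Lambda_h^k=\Gamma_h^k+\alpha_kG_h^k$. Add $\alpha$ times (8) to (7), and use $\alpha_{k+1}\le\alpha$:
$$|\Lambda_h^{k+1}|_\infty\le(1-\alpha)|\Lambda_h^k|_\infty+\alpha\big(|\Lambda_{h+1}^k|_\infty+\alpha\rho\big).$$
Moreover, $\Lambda_h^k\le12H^2\alpha_k$ when $k=1$ or $h=H+1$. Apply Lemma 6 to the $L^\iota$ norms, with $\phi_k=CH\alpha_k(1+b_k)$. It gives
$$\|\Gamma_h^k(z)\|_{\iota/2}\le\|\Lambda_h^k(z)\|_\iota=\mathcal O\big(H^2\alpha_k(1+b_k)\big).$$

By (6), each entry of $Q_h^k-q_h^k$ has $L^\iota$ norm $\mathcal O(b_k\sqrt{1+b_k}+\iota H\alpha_k)=\mathcal O(\beta_k)$. Taking the maximum over entries completes the proof. $\square$

**Proof of Lemma 5.** Run a second copy of *FQL* on one extra independent episode, followed by the same episodes $1,2,\dots$. Let $\tilde Q^k$ be its estimates just before episode $k$, and $\tilde Z^k$ its targets in that episode. Then $\tilde Q^k$ has the law of $Q^{k+1}$. Omitting the index $h$, the two updates read
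$$
\begin{aligned}
(H+k)Q^{k+1}&=(k-1)Q^k+(H+1)Z^k,\\
(H+k+1)\tilde Q^{k+1}&=k\tilde Q^k+(H+1)\tilde Z^k.
\end{aligned}
$$
So $\delta^k=Q^k-\tilde Q^k$ satisfies
$$(H+k)\delta^{k+1}=(k-1)\delta^k+(H+1)(Z^k-\tilde Z^k)+\tilde Q^{k+1}-\tilde Q^k.$$

Put $F^k=\tilde Q^k-q^{k+1}$ and $Y^k=\delta^k-F^k/(H+k-1)$. Then $\mathbb EY^k=q^k-q^{k+1}$, and $\tilde Q^{k+1}-\tilde Q^k=F^{k+1}-F^k-\mathbb EY^{k+1}$. Substituting,
$$(H+k)Y^{k+1}+\mathbb EY^{k+1}=(k-1)Y^k+(H+1)(Z^k-\tilde Z^k)-\frac{HF^k}{H+k-1}.\tag{9}$$
The two copies share their samples, so
$$|Z_h^k-\tilde Z_h^k|_\infty\le|\delta_{h+1}^k|_\infty\le|Y_{h+1}^k|_\infty+\frac{|F_{h+1}^k|_\infty}{H+k-1}.$$

Let $u_h^k=\mathbb E|Y_h^k|_\infty$. The left side of (9) has expected norm at least $(H+k-1)u_h^{k+1}$. By Lemma 4, $\mathbb E|F_h^k|_\infty=\mathcal O(\beta_k)$ at every stage. Hence (5) holds with $\phi_k=C\alpha_k\beta_k/H$, and $\phi_k/\alpha_k^2=C(\sqrt{\iota/\alpha_k}+H\iota)$ is nondecreasing. Finally, $u_{H+1}^k=0$ and $u_h^1\le2H+2\le H\phi_1$. Lemma 6 gives
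$$|q_h^k-q_h^{k+1}|_\infty\le u_h^k=\mathcal O(\alpha_k\beta_k).\qquad\square$$
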